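\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELb}{\ensuremath{\mathcal{EL}_\bot}}
\newcommand{\ELHr}{\ensuremath{\mathcal{ELH}^r_\bot}}
\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nm}{\mathsf{C}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Exp}{\textsc{ExpTime}}

\begin{document}
\title{Signature-based TBox Abduction is \Exp-complete in \ELb\ and Undecidable over OWL~2~EL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Signature-based TBox abduction looks for concept inclusions over a given vocabulary that, added to a background TBox, yield some missing entailments and avoid unwanted ones, such as inconsistency. Existing methods for \EL\ search a finite space, for instance by forbidding role restrictions in hypotheses. We allow arbitrary concept inclusions. For \ELb, also with role hierarchies and range restrictions in the background, we show that every hypothesis can be weakened, relative to the background, to quadratically many \emph{connections}. We use this to prove that three problems are \Exp-complete: existence of a hypothesis, necessity of a consequence, and semantic minimality of a given hypothesis relative to the background. If the background may additionally contain acyclic role chains, existence becomes undecidable, although such TBoxes belong to the tractable profile OWL~2~EL. Existence is also undecidable when both background and hypotheses are formulated in \ELI.
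\end{abstract}

\section{Introduction}

Many large biomedical ontologies are written in the description logic \EL\ or in its extension OWL~2~EL, where subsumption is decidable in polynomial time~\cite{BBL05,BBL08}. When such an ontology lacks an expected subsumption, \emph{TBox abduction} proposes axioms, the \emph{hypothesis}, that restore it. The user names the symbols that a hypothesis may contain, and may also list consequences that must not arise~\cite{Lambrix}.

As an illustration, take the TBox
\begin{align*}
\{\,&\s{Endocarditis}\isa\s{Inflammation}\sqcap\exists\s{site}.\s{Heart},\\
&\s{Dermatitis}\isa\s{Inflammation}\sqcap\exists\s{site}.\s{Skin},\\
&\exists\s{treatedIn}.\s{Cardiology}\isa\s{CardiacCase}\,\}.
\end{align*}
We want $\s{Endocarditis}\isa\s{CardiacCase}$ but not $\s{Dermatitis}\isa\s{CardiacCase}$, and the hypothesis should mention none of these three names. The inclusion
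\[\s{Inflammation}\sqcap\exists\s{site}.\s{Heart}\isa\exists\s{treatedIn}.\s{Cardiology}\]
is a solution, and there is none without role restrictions.

Haifani, Koopmann, Tourret and Weidenbach~\cite{HKTW} argue that a parsimonious hypothesis should \emph{connect} a known subsumer of one side of the observation to a known subsumee of the other. Their hypotheses contain no role restrictions. They ask how to admit them, and how to treat ABoxes and conjunctive queries. With role restrictions there are infinitely many candidates, and an added axiom applies again to the elements that it creates. It is thus not clear that one can even decide whether a hypothesis exists.

We answer this question for the following members of the \EL\ family.
\begin{itemize}
\item In \ELHr, which extends \EL\ with $\bot$, role hierarchies and range restrictions, \emph{iterated} connections are complete: relative to the background, every hypothesis entails one that consists of quadratically many connections (Sect.~\ref{sec:conn}).
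\item In the same logic, existence of a hypothesis is \Exp-complete. So are necessity of a consequence and semantic minimality of a given hypothesis relative to the background. The upper bound for existence extends to ABoxes and conjunctive queries as observations (Sect.~\ref{sec:compute}).
\item Adding acyclic role chains to the background makes existence undecidable. Hence no algorithm decides whether an OWL~2~EL ontology can be repaired by \EL\ inclusions over a given signature (Sect.~\ref{sec:chains}).
\item Existence is undecidable for \ELI\ backgrounds and hypotheses (Sect.~\ref{sec:inverse}).
\end{itemize}
With $\bot$ in the background, all lower bounds for existence hold for a single atomic observation, with consistency as the only constraint.

Earlier work on TBox abduction in \EL\ restricts hypotheses to inclusions between names~\cite{WDL}, between conjunctions of names~\cite{HKTW}, or to given patterns~\cite{DWM}. Koopmann et al.~\cite{KDTS} describe all hypotheses of an $\mathcal{ALC}$ problem in a richer language with fixpoints and disjunctions of axioms, which does not tell whether an \EL\ TBox is among them. Signature-based \emph{ABox} abduction in \ELb\ is \Exp-complete~\cite{Koopmann}. Our \Exp\ lower bound is of the same kind, but assertions, unlike inclusions, do not apply to their own consequences. The closest problem is ontology fitting, which Grosser and Lutz~\cite{GL} show decidable for both \EL\ and \ELI. It has neither a background TBox nor forbidden symbols. To our knowledge, decidability was not known for any of the problems above.

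Several of our tools are borrowed. Unravelling a finite structure into left-hand sides of bounded depth appears in~\cite{GL}, and bottom-up type computation in~\cite{LW}. Our rankings are progress measures~\cite{Jurdzinski}, and Sect.~\ref{sec:chains} builds simulation duals~\cite{CFJL} inside a model. Theorem~\ref{thm:conn} is related to interpolation in \EL, which is known to fail with role chains and with inverse roles~\cite{FKW}. Interpolant existence stays decidable in those logics~\cite{FKW}, in contrast to abduction.

\section{Preliminaries}

\ELb\ concepts are built by $C::=\top\mid\bot\mid A\mid C\sqcap C\mid\exists r.C$, with the usual semantics. \EL\ omits $\bot$, and \ELI\ extends \EL\ with $\exists r^-.C$. For a word $w=r_1\cdots r_n$ of roles, $\exists w.C$ stands for $\exists r_1.\cdots\exists r_n.C$. A \emph{TBox} is a finite set of concept inclusions (CIs) $C\isa D$, range restrictions $\s{ran}(r)\isa C$ and role inclusions $r_1\cdots r_n\isa s$, where the word is read as a composition. An \ELHr\ TBox has $n=1$ in all role inclusions. A $\Sigma$-concept uses only concept and role names from $\Sigma$. Models of TBoxes are closed under disjoint unions and direct products.

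A \emph{$\Sigma$-simulation} on an interpretation is a relation such that, for each of its pairs $(z,y)$, the concept names from $\Sigma$ true at $z$ are true at $y$, and for $r\in\Sigma$ each $r$-successor of $z$ is related to an $r$-successor of $y$. We then say that $y$ \emph{simulates} $z$. In that case $y$ satisfies every \ELb\ $\Sigma$-concept that $z$ satisfies.

\begin{definition}
An \emph{abduction problem} $\langle\T,\Sigma,\Po,\Ne\rangle$ consists of a background TBox $\T$, a finite set $\Sigma$ of \emph{abducible} concept and role names, and finite sets of CIs $\Po$, the \emph{observations}, and $\Ne$, the \emph{unwanted consequences}. A \emph{hypothesis} is a finite set $\Hy$ of \ELb\ CIs over $\Sigma$ such that $\T\cup\Hy\models\Po$ and $\T\cup\Hy\not\models\beta$ for each $\beta\in\Ne$.
\end{definition}

Consistency is required by putting $\top\isa\bot$ in $\Ne$, and coherence by adding $A\isa\bot$ for all names $A$. A CI is \emph{necessary} if $\T\cup\Hy$ entails it for every hypothesis $\Hy$. A hypothesis $\Hy$ is \emph{semantically minimal relative to $\T$} if every hypothesis $\Hy'$ with $\T\cup\Hy\models\Hy'$ satisfies $\T\cup\Hy'\models\Hy$.

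Let $\Nm$ consist of $\top$ and the concept names of the problem. An \ELHr\ problem is in \emph{normal form} if the following hold, with $A,A_1,A_2,B,R_r\in\Nm$.
\begin{itemize}
\item The CIs of $\T$ have the forms $A_1\sqcap A_2\isa B$, $\exists r.A\isa B$ and $A\isa\exists r.B$, where $A_1=A_2$ is allowed. Those of $\Po$ and $\Ne$ have the form $A\isa B$.
\item Every role $r$ of the problem has exactly one range restriction, $\s{ran}(r)\isa R_r$.
\item $\T$ contains $R_r\isa R_s$ if it contains $r\isa s$, and $B\isa R_r$ if it contains $A\isa\exists r.B$.
\end{itemize}
Normal form can be reached in polynomial time, with an abducible name taking the place of $\bot$ (App.~\ref{app:minor}). In Sects.~\ref{sec:conn} and~\ref{sec:compute} we therefore work with normal forms and with $\bot$-free concepts and hypotheses.

\section{Connection Sequences}\label{sec:conn}

A connection in the sense of~\cite{HKTW} links a subsumer of $X$ to a subsumee of $Y$, in order to obtain $X\isa Y$. We make the link by a single CI, and we let later connections use the subsumptions obtained by earlier ones. A \emph{$\Sigma$-atom} is a concept name from $\Sigma$ or a $\Sigma$-concept $\exists r.E$.

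\begin{definition}[Connection Sequence]
A \emph{skeleton} is a sequence of distinct pairs $(X_1,Y_1),\dots,(X_m,Y_m)$ from $\Nm\times\Nm$. It determines the TBoxes $\T_i=\T\cup\{X_j\isa Y_j\mid j\le i\}$. A \emph{connection sequence} is a skeleton together with $\Sigma$-concepts $C_i$ and $\Sigma$-atoms $D_i$ such that
\[\T_{i-1}\models X_i\isa C_i\quad\text{and}\quad\T_{i-1}\models D_i\isa Y_i\qquad(1\le i\le m).\]
Its \emph{TBox} is $\{C_i\isa D_i\mid 1\le i\le m\}$. It \emph{explains} $\Po$ if $\T_m\models\Po$.
\end{definition}

By induction, $\T$ and the TBox of a sequence together entail each $\T_i$. The solution in the introduction is a sequence of length one. Note that $C_i$ depends on the earlier connections only through the skeleton, and not on the atoms $D_j$.

\begin{theorem}[Completeness of Connections]\label{thm:conn}
Let $\Hy$ be a hypothesis for an \ELHr\ problem in normal form. There is a connection sequence explaining $\Po$ whose TBox $\Hy'$ satisfies $\T\cup\Hy\models\Hy'$. In particular, $\Hy'$ is a hypothesis with at most $|\Nm|^2$ CIs.
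\end{theorem}

Thus every semantically minimal hypothesis is, relative to $\T$, equivalent to the TBox of a connection sequence. The proof, in App.~\ref{app:conn}, takes a longest sequence of connections entailed by $\T\cup\Hy$. From it we build a model of $\T\cup\Hy$ that refutes every atomic subsumption not entailed by $\T_m$.

\begin{example}\label{ex:descent}
For $\T=\{A\isa\exists r.A\}$, $\Sigma=\{r,B\}$, $\Po=\{A\isa B\}$ and $\Ne=\emptyset$, each $\{\exists r^k.\top\isa B\}$ is a hypothesis with one connection. These become strictly weaker as $k$ grows. So the theorem bounds the number of CIs, but not their depth.
\end{example}

\section{Computing Hypotheses using Connection Sequences}\label{sec:compute}

\paragraph{\textbf{Abduction Method.}}
For a fixed skeleton, the left-hand sides are best chosen as specific as possible. Let $\mathcal G_i$ be the canonical model of $\T_{i-1}$, with domain $\Nm$ (App.~\ref{app:minor}). Let $Q=\{1,\dots,m\}\times\Nm$ and $q_i=(i,X_i)$. For a role $s\in\Sigma$, write $(i,X)\xrightarrow{s}(i,B)$ if $(X,B)\in s^{\mathcal G_i}$. For $q=(i,X)$, put
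\[L_q^0=\bigsqcap\{A\in\Sigma\mid X\in A^{\mathcal G_i}\},\qquad
L_q^{k+1}=L_q^0\sqcap\bigsqcap\{\exists s.L^k_{q'}\mid q\xrightarrow{s}q'\}.\]
Induction on $k$ gives the following properties.
\begin{description}
\item[L1] $\T_{i-1}\models X\isa L^k_q$, and $\models L_q^{k+1}\isa L_q^k$.
\item[L2] If $\T_{i-1}\models X\isa C$ for a $\Sigma$-concept $C$ of role depth at most $k$, then $\models L^k_q\isa C$.
\end{description}

It remains to find the atoms $D_i$. We search for them together with a finite model that refutes $\Ne$. To treat minimality, we allow an optional \emph{bound} $\U$, a finite set of CIs over $\Sigma$, and ask for a hypothesis $\Hy$ with $\T\cup\U\models\Hy$. Concepts are identified with their description trees.

\begin{definition}[Witness]\label{def:witness}
Take a skeleton with $\T_m\models\Po$, and $\Sigma$-atoms $D_1,\dots,D_m$. If $D_i=\exists r_i.E_i$, let $e_i$ be the root of the tree $E_i$. Let $\Delta$ be the disjoint union of $\Nm$ and the nodes of these trees. Give each $x\in\Delta$ a label $\lambda(x)\subseteq\Nm$ containing $\top$ and a set $f(x)\subseteq\{1,\dots,m\}$.

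The interpretation $\I$ has domain $\Delta$, and $x\in A^\I$ iff $A\in\lambda(x)$. Its edges, closed under the role hierarchy, are the tree edges and two kinds of \emph{jumps}:
\begin{itemize}
\item an $r$-edge from $x$ to $B$ if $A\in\lambda(x)$ and $A\isa\exists r.B\in\T$;
\item an $r_i$-edge from $x$ to $e_i$ if $i\in f(x)$ and $D_i=\exists r_i.E_i$.
\end{itemize}
These data form a \emph{witness} if, for all $i$ and $x$:
\begin{description}
\item[W1] $\T_{i-1}\models D_i\isa Y_i$;
\item[W2] $\I\models\T$, $A\in\lambda(A)$ for all $A\in\Nm$, and $B\notin\lambda(A)$ for all $A\isa B\in\Ne$;
\item[W3] $\lambda(x)$ contains the names that $x$ carries as a tree node, and every name $D_j$ with $j\in f(x)$;
\item[W4] if $i\notin f(x)$, then $x\notin(L^k_{q_i})^\I$ for some $k$;
\item[W5] if a bound is given, then $\T\cup\U\models L^k_{q_i}\isa D_i$ for some $k$.
\end{description}
\end{definition}

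\begin{lemma}\label{lem:witness}
There is a hypothesis respecting the bound iff there is a witness. Given a witness, $\{L^k_{q_i}\isa D_i\mid 1\le i\le m\}$ is such a hypothesis for every $k$ that is large enough for all instances of W4 and W5.
\end{lemma}

\paragraph{\textbf{Termination.}}
The trees of a witness have unbounded size, and jumps create cycles, so W4 is not a local condition. However, all jumps end in a set of polynomially many elements. As a result, W4 can be certified by polynomially bounded ranks that must decrease only along jumps. Each node then carries polynomially many bits, and the possible trees are found bottom-up. The details are in App.~\ref{app:compute}.

\begin{theorem}\label{thm:exp}
For \ELHr\ abduction problems, the following are \Exp-complete:
\begin{enumerate}
\item whether a hypothesis exists;
\item whether a given CI is necessary;
\item whether a given hypothesis is semantically minimal relative to $\T$.
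\end{enumerate}
Hardness holds already for \EL\ in the first two cases and for \ELb\ in the third. If a hypothesis exists, then one with quadratically many CIs can be computed in exponential time, with shared subconcepts represented only once.
\end{theorem}

\begin{corollary}\label{cor:cq}
Given an \ELHr\ TBox $\T$, an ABox $\mathcal A$, a Boolean conjunctive query $\varphi$ and a signature $\Sigma$, it is decidable in \Exp\ whether $\T\cup\Hy\cup\mathcal A$ is consistent and entails $\varphi$ for some finite set $\Hy$ of \ELb\ CIs over $\Sigma$.
\end{corollary}

\section{Role Chains}\label{sec:chains}

Suppose that $\T$ contains $hs\isa r$ and that $h$ is not abducible. A hypothesis containing $P\isa\exists s.E$ then gives $\exists h.P$ the new subsumer $\exists r.E$. Right-hand sides chosen by the hypothesis can thus be needed as left-hand sides, which Th.~\ref{thm:conn} had ruled out. This is enough to encode computations.

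Call a TBox \emph{one-layered} if no role on the right of a role inclusion occurs on the left of one or has a range restriction. Such TBoxes meet the restrictions that OWL~2~EL places on role inclusions and ranges~\cite{BBL08}.

\begin{theorem}\label{thm:chains}
Existence of a hypothesis is undecidable for one-layered TBoxes consisting of \EL\ CIs, range restrictions and role inclusions. This holds whether or not hypotheses may use $\bot$.
\end{theorem}

In the reduction (App.~\ref{app:chains}), a hypothesis has to list all reachable configurations of a counter machine. Through the chain above, it is forced to derive an error at every element whose $r$-successors simulate all configurations listed for a certain state. Each listed configuration has $r$-successors that together simulate every element failing to encode the next configuration. The error is therefore avoided only if the list is closed under transitions.

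\section{Inverse Roles}\label{sec:inverse}

In this section, hypotheses may also contain inverse roles.

\begin{theorem}\label{thm:inverse}
Existence of an \ELI\ hypothesis is undecidable for problems consisting of \ELI\ CIs with a single role name. This holds whether or not hypotheses may use $\bot$.
\end{theorem}

Here the observations force the hypothesis to copy every tape symbol some distance along a path. An unwanted consequence forces all these distances to agree. The background uses the common distance as the tape length of a Turing machine (App.~\ref{app:inverse}).

Neither reduction depends on having several observations or constraints, as shown in App.~\ref{app:minor}.

\begin{corollary}\label{cor:classical}
If the background may use $\bot$ and further non-abducible roles, then Th.~\ref{thm:exp}(1), Th.~\ref{thm:chains} and Th.~\ref{thm:inverse} hold for $\Po=\{A\isa B\}$ and $\Ne=\{\top\isa\bot\}$, with $A$ and $B$ concept names.
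\end{corollary}

\section{Conclusion}

Connections were introduced to select among hypotheses without role restrictions. Once iterated, they account for all hypotheses in \ELHr\ up to weakening, and they yield an optimal decision procedure. With role chains or inverse roles no decision procedure exists, so a terminating method for those logics must limit the hypotheses or the backgrounds it considers.

We leave open whether role chains cause undecidability without range restrictions, and what happens with nominals. We also recognize minimal hypotheses without deciding whether one exists. Example~\ref{ex:descent} shows that repeated weakening need not reach one.

\begin{thebibliography}{99}
\bibitem{BBL05} Baader, F., Brandt, S., Lutz, C.: Pushing the \EL\ envelope. IJCAI (2005)
\bibitem{BBL08} Baader, F., Brandt, S., Lutz, C.: Pushing the \EL\ envelope further. OWLED (2008)
\bibitem{CFJL} ten Cate, B., Funk, M., Jung, J.C., Lutz, C.: SAT-based PAC learning of description logic concepts. IJCAI (2023)
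\bibitem{DWM} Du, J., Wan, H., Ma, H.: Practical TBox abduction based on justification patterns. AAAI (2017)
\bibitem{FKW} Fortin, M., Konev, B., Wolter, F.: Interpolants and explicit definitions in extensions of the description logic \EL. arXiv:2202.07186 (2022)
\bibitem{GL} Grosser, M., Lutz, C.: Fitting Horn DL ontologies to ABox and query examples: a tale of simulation quantifiers and finite models. arXiv:2604.26976 (2026)
\bibitem{HKTW} Haifani, F., Koopmann, P., Tourret, S., Weidenbach, C.: Connection-minimal abduction in \EL\ via translation to FOL. arXiv:2205.08449 (2022)
\bibitem{Jurdzinski} Jurdzi\'nski, M.: Small progress measures for solving parity games. STACS (2000)
\bibitem{Koopmann} Koopmann, P.: Signature-based abduction with fresh individuals and complex concepts for description logics. IJCAI (2021)
\bibitem{KDTS} Koopmann, P., Del-Pinto, W., Tourret, S., Schmidt, R.A.: Signature-based abduction for expressive description logics. KR (2020)
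\bibitem{Lambrix} Lambrix, P.: Completing and debugging ontologies: state of the art and challenges. arXiv:1908.03171
\bibitem{LTW} Lutz, C., Toman, D., Wolter, F.: Conjunctive query answering in the description logic \EL\ using a relational database system. IJCAI (2009)
\bibitem{LW} Lutz, C., Wolter, F.: Deciding inseparability and conservative extensions in the description logic \EL. J. Symb. Comput. 45(2) (2010)
\bibitem{Minsky} Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
\bibitem{Seidl} Seidl, H.: Deciding equivalence of finite tree automata. SIAM J. Comput. 19(3) (1990)
\bibitem{WDL} Wei-Kleiner, F., Dragisic, Z., Lambrix, P.: Abduction framework for repairing incomplete \EL\ ontologies: complexity results and algorithms. AAAI (2014)
\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:minor}

\subsection{Normal Form}

Replace $\bot$ everywhere by a fresh abducible name $F$. Add $F\isa A$, $F\isa\exists r.F$ and $\exists r.F\isa F$ to $\T$, for all names $A$ and roles $r$ of the problem. For every $\Hy$ over $\Sigma$, this preserves which CIs over the original symbols follow from $\T\cup\Hy$. Indeed, an old countermodel becomes a new one with $F=\emptyset$. In a new countermodel, the elements of $F$ satisfy all concepts over these symbols, and the other elements are closed under successors. Deleting the elements of $F$ thus gives an old countermodel.

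Next, introduce fresh non-abducible names as follows. Define a name equivalent to each side of each CI in $\Po\cup\Ne$. Replace each $\s{ran}(r)\isa C$ by $R_r\isa C$, and add $\s{ran}(r)\isa R_r$ for all $r$ and $R_r\isa R_s$ for all $r\isa s\in\T$. Normalize the CIs as in~\cite{BBL05}. Finally, replace each $A\isa\exists r.B$ by $A\isa\exists r.B'$, $B'\isa B$ and $B'\isa R_r$. The new TBox entails the previous one, and every model of the previous one expands to a model of the new one. Hence hypotheses, and entailments between them relative to the background, are unchanged. The number of names grows linearly.

\subsection{Canonical Models and Types}

Let $\T'$ be in normal form. We specify interpretations by labels $\lambda(x)\subseteq\Nm$ and edges, where an $r$-edge also counts as an $s$-edge for every super-role $s$ of $r$. The \emph{TBox edges} of $x$ are the $r$-edges to $B\in\Nm$ with $A\in\lambda(x)$ and $A\isa\exists r.B\in\T'$.

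The \emph{canonical model} has domain $\Nm$, labels $\lambda(X)=\{A\mid\T'\models X\isa A\}$, and the TBox edges. As usual~\cite{BBL05,LTW}, it is a model of $\T'$, and $X$ satisfies $C$ in it iff $\T'\models X\isa C$.

Let $\s{tp}_{\T'}(r,E)=\{A\in\Nm\mid\T'\models R_r\sqcap E\isa A\}$. These \emph{types} can be computed bottom-up.

\begin{lemma}\label{lem:types}
Obtain $C^\flat$ from $C$ by replacing each top-level conjunct $\exists r.E$ by $\bigsqcap\{\exists r.A\mid A\in\s{tp}_{\T'}(r,E)\}$. For $B\in\Nm$, $\T'\models C\isa B$ iff $\T'\models C^\flat\isa B$.
\end{lemma}
\begin{proof}
Clearly $\T'\models C\isa C^\flat$. For the converse, take for each conjunct $\exists r.E$ a model of $\T'$ with an element that satisfies $R_r\sqcap E$ and no name outside $\s{tp}_{\T'}(r,E)$. A product of countermodels provides one. Form the disjoint union of these models and the canonical model. Add an element $x$ with label $\{B\mid\T'\models C^\flat\isa B\}$, its TBox edges, and for each conjunct an $r$-edge to the chosen element. If $x$ satisfies $\exists s.A$ with $A\in\Nm$, then $\T'\models C^\flat\isa\exists s.A$. Hence the result is a model of $\T'$, and $x$ satisfies $C$ in it.\qed
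\end{proof}

\subsection{Proof of Corollary~\ref{cor:classical}}

Using fresh non-abducible symbols, extend $\T$ to $\T'$ by
\begin{align*}
&\top\isa\exists g_\beta.(C\sqcap Z_\beta),\quad Z_\beta\sqcap D\isa\bot&&\text{for }\beta=C\isa D\in\Ne,\\
&\top\isa\exists g_\alpha.C_\alpha&&\text{for }\alpha=C_\alpha\isa D_\alpha\in\Po,
\end{align*}
and by $\bigsqcap_{\alpha\in\Po}\exists g_\alpha.D_\alpha\isa B$. By disjoint unions, $\T'\cup\Hy$ is consistent iff $\T\cup\Hy$ entails no $\beta\in\Ne$ and leaves every $C_\alpha$ satisfiable. Assume this is so. If $\T\cup\Hy\models\Po$, then $\T'\cup\Hy\models A\isa B$. If some $\alpha$ is not entailed, let all $g_\alpha$-edges lead to a counterexample to $\alpha$. Then $B$ can be empty and the fresh name $A$ non-empty.

So the new hypotheses are exactly the old ones that leave every $C_\alpha$ satisfiable. In our three reductions for existence, the problems and the hypotheses we construct are $\bot$-free, so this condition holds.\qed

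\section{Completeness of Connections}\label{app:conn}

We prove Th.~\ref{thm:conn}. Let $\On=\T\cup\Hy$. Take a longest connection sequence whose TBox $\Hy'$ follows from $\On$. It exists, since the empty sequence qualifies and $m\le|\Nm|^2$. Let $\T^*=\T_m$, so that $\On\models\T^*$. It suffices to show that $\On\models X\isa Y$ implies $\T^*\models X\isa Y$ for $X,Y\in\Nm$. The sequence then explains $\Po$, and $\T\cup\Hy'$ has no unwanted consequence because $\On$ has none.

We build an interpretation $\mathcal J$. Its elements are the $X\in\Nm$ and the pairs $(r,E)$ of a role $r\in\Sigma$ and a $\Sigma$-concept $E$. With $C$ and $D$ ranging over $\Sigma$-concepts, put
\begin{align*}
\Gamma(X)&=\{D\mid\T^*\models X\isa C\text{ and }\On\models C\isa D\text{ for some }C\},\\
\Gamma(r,E)&=\{D\mid\On\models R_r\sqcap E\isa D\},\\
\lambda(X)&=\{A\in\Nm\mid\T^*\models X\isa A\},\\
\lambda(r,E)&=\{A\in\Nm\mid\T^*\models R_r\sqcap D\isa A\text{ for some }D\in\Gamma(r,E)\}.
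\end{align*}
The edges of $\mathcal J$ are the TBox edges, and an $r$-edge from $x$ to $(r,E)$ whenever $\exists r.E\in\Gamma(x)$. Each $\Gamma(x)$ contains $\top$ and is closed under conjunction and under subsumption w.r.t.\ $\On$. Each $\lambda(x)$ contains all names that its conjunction implies w.r.t.\ $\T^*$. Moreover:
\begin{description}
\item[(a)] If $A\in\lambda(x)$ and $\T^*\models A\isa C$ for a $\Sigma$-concept $C$, then $C\in\Gamma(x)$.
\item[(b)] If $D\in\Gamma(x)$ is an atom and $\T^*\models D\isa B$ with $B\in\Nm$, then $B\in\lambda(x)$.
\end{description}
Property (a) follows from the definitions and $\On\models\T^*$. Property (b) holds by definition for pairs. If it failed for $x=X$, we could extend the sequence by the new pair $(X,B)$, with $D$ as its atom.

\paragraph{$\mathcal J$ is a model of $\Hy$.}
We show by induction on the $\Sigma$-concept $D$ that $x\in D^{\mathcal J}$ iff $D\in\Gamma(x)$. For names this is (a) and (b). The cases of $\top$ and conjunction are clear. If $\exists s.D\in\Gamma(x)$, then $x$ has the $s$-successor $(s,D)$, and $D\in\Gamma(s,D)$.

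Conversely, let $x$ have an edge to $y$, created for a sub-role $r$ of $s$, with $D\in\Gamma(y)$. If $y=(r,E)$, then $\On\models\exists r.E\isa\exists s.D$, so $\exists s.D\in\Gamma(x)$. Otherwise the edge comes from $A\isa\exists r.y\in\T$ with $A\in\lambda(x)$. Choose $C$ with $\T^*\models y\isa C$ and $\On\models C\isa D$. Then $\T^*\models A\isa\exists s.C$, so $\exists s.C\in\Gamma(x)$ by (a), and again $\exists s.D\in\Gamma(x)$.

Since $\Gamma(x)$ is closed under the CIs of $\Hy$, we obtain $\mathcal J\models\Hy$.

\paragraph{$\mathcal J$ is a model of $\T$.}
Role inclusions and the CIs $A_1\sqcap A_2\isa B$ and $A\isa\exists r.B$ hold by construction. The target of every $r$-edge has $R_r$ in its label, so the range restrictions hold. Consider $\exists s.A\isa B\in\T$ and an edge from $x$ to $y$, created for a sub-role $r$ of $s$, with $A\in\lambda(y)$. If it comes from $A'\isa\exists r.y$ with $A'\in\lambda(x)$, then $\T^*\models A'\isa B$, so $B\in\lambda(x)$. If $y=(r,E)$, choose $D\in\Gamma(y)$ with $\T^*\models R_r\sqcap D\isa A$. Then $\exists r.D\in\Gamma(x)$ and $\T^*\models\exists r.D\isa B$, so $B\in\lambda(x)$ by (b).

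Thus $\mathcal J\models\On$. As $X\in X^{\mathcal J}$, $\On\models X\isa Y$ gives $Y\in\lambda(X)$, that is, $\T^*\models X\isa Y$.\qed

\section{The Decision Procedure}\label{app:compute}

\subsection{Proof of Lemma~\ref{lem:witness}}

Take a witness and a number $k$ that serves for all instances of W4 and W5. It exists by L1, as $\Delta$ is finite. By L1 and W1, $\Hy=\{L^k_{q_i}\isa D_i\mid i\le m\}$ is the TBox of a connection sequence explaining $\Po$. It respects the bound by W5. If $x$ satisfies $L^k_{q_i}$ in $\I$, then $i\in f(x)$ by W4. So $x$ satisfies $D_i$, by W3 and, for existential $D_i$, the jump to $e_i$. With W2, $\I$ is a model of $\T\cup\Hy$ that refutes each CI in $\Ne$.

Conversely, by Th.~\ref{thm:conn} we may assume that the hypothesis $\Hy=\{C_i\isa D_i\mid i\le m\}$ comes from a connection sequence explaining $\Po$. Let $\On=\T\cup\Hy$. Put $c(X)=X$ for $X\in\Nm$. For a tree node $x$ with subtree $E$ and incoming role $r$, which for $e_i$ is $r_i$, put $c(x)=R_r\sqcap E$. Define
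\[\lambda(x)=\{A\mid\On\models c(x)\isa A\},\qquad f(x)=\{i\mid\On\models c(x)\isa C_i\}.\]
Every $r$-edge of $\I$ from $x$ to $y$ satisfies $\On\models c(x)\isa\exists r.c(y)$ and $R_r\in\lambda(y)$. By induction on $C$, $x\in C^\I$ therefore implies $\On\models c(x)\isa C$. This shows that $\I$ satisfies the CIs of $\T$ with a name on the right. The other axioms hold by construction, and W1--W3 follow. If $i\notin f(x)$, then $x\notin C_i^\I$, which gives W4 by L2. Finally, W5 follows from L2 and $\T\cup\U\models C_i\isa D_i$.\qed

\subsection{Making the Conditions Local}

Fix data as in Def.~\ref{def:witness}. The \emph{core} $K$ consists of $\Nm$ and the roots $e_i$. All jumps end in $K$. Let $\kappa=|K|\cdot|Q|$, and let $h\ge0$ bound the heights of the trees.

A \emph{ranking} is a partial map $\rho:\Delta\times Q\to\{0,\dots,\kappa\}$ such that, whenever $\rho(x,q)$ is defined, one of the following holds:
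\begin{itemize}
\item $x\notin(L^0_q)^\I$;
\item there is $q\xrightarrow{s}q'$ such that, for every $s$-edge from $x$ to some $y$, the value $\rho(y,q')$ is defined and at most $\rho(x,q)$, and strictly smaller if the edge is a jump.
\end{itemize}

\begin{lemma}\label{lem:rank}
W4 holds iff some ranking is defined on all $(x,q_i)$ with $i\notin f(x)$. In that case, W4 holds with $k=(\kappa+1)(h+1)$.
\end{lemma}
\begin{proof}
Given a ranking, let $\mu(x,q)=\rho(x,q)(h+1)+\s{height}(x)$, where elements of $\Nm$ have height $0$. In the second case of the definition, $\mu(y,q')<\mu(x,q)$. By induction on $\mu$ and L1, $x$ does not satisfy $L_q^{\mu(x,q)+1}$. This gives W4 with the stated $k$.

Conversely, let $Z_{-1}=\emptyset$. For $j\ge0$, let $Z_j$ be the least set that contains $(x,q)$ whenever $x\notin(L_q^0)^\I$, or there is $q\xrightarrow{s}q'$ such that $(y,q')\in Z_j$ for all $s$-children $y$ of $x$ and $(y,q')\in Z_{j-1}$ for all $s$-jumps from $x$ to $y$. These sets increase, and $Z_j$ depends only on $Z_{j-1}\cap(K\times Q)$. Hence $Z_{j+1}=Z_j$ for some $j\le\kappa$. By induction on $k$, this set contains every $(x,q)$ with $x\notin(L^k_q)^\I$. Mapping each of its pairs to the least index of a set containing that pair gives the ranking.\qed
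\end{proof}

For W5, take fresh names $W_q$. Let $\mathcal V$ extend $\T\cup\U$ by all CIs $W_q\isa L^0_q$, and by $W_q\isa\exists s.W_{q'}$ for all $q\xrightarrow{s}q'$.

\begin{lemma}\label{lem:bound}
For a $\Sigma$-concept $D$, we have $\T\cup\U\models L_q^k\isa D$ for some $k$ iff $\mathcal V\models W_q\isa D$.
\end{lemma}
\begin{proof}
One direction follows from $\mathcal V\models W_q\isa L^k_q$. Suppose no $k$ works. By L1 and compactness, $\T\cup\U$ has an $\omega$-saturated model with an element that satisfies all $L_q^k$ but not $D$. Interpret each $W_p$ as the intersection of all $L_p^k$. If $p\xrightarrow{s}p'$, then an element of $W_p$ has an $s$-successor in $L^k_{p'}$ for each $k$, and by saturation one in $W_{p'}$. So this is a model of $\mathcal V$ that refutes $W_q\isa D$.\qed
\end{proof}

Thus W5 says that the tree $D_i$ maps homomorphically into the canonical model of the normalized $\mathcal V$, with its root sent to $W_{q_i}$. This model has polynomial size.

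\subsection{Upper Bounds in Theorem~\ref{thm:exp}}

The \emph{annotation} of $x\in\Delta$ records $\lambda(x)$, $f(x)$ and $\rho(x,\cdot)$. For a node of $E_i$, it also records the incoming role $r$, the names that the node carries, the type $\s{tp}_{\T_{i-1}}(r,E)$ of its subtree $E$, and its image under the homomorphism for W5 if there is a bound. An annotation has polynomially many bits.

By Lemmas~\ref{lem:types}, \ref{lem:rank} and~\ref{lem:bound}, being a witness amounts to the following tests. Each takes polynomial time, given the annotations of the core, of one element and of its children.
\begin{itemize}
\item The type of a node is the one computed from its incoming role, its names, and the roles and types of its children.
\item The label satisfies W3 and the CIs $A_1\sqcap A_2\isa B$. Each outgoing edge respects the CIs $\exists s.A\isa B$ and the range restrictions.
\item The ranking condition holds, and $\rho(x,q_i)$ is defined for $i\notin f(x)$.
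\item The homomorphism preserves the names of the node and the edges to its children.
\item On the core, the requirements of W2 on $\lambda(A)$ hold. They also ensure the CIs $A\isa\exists r.B$. W1 and W5 are checked from the annotation of $e_i$, or directly if $D_i$ is a name.
\end{itemize}

Only the first test can fail when children are deleted. It is preserved if we keep, for each role $r$ and each $A\in\Nm$, one $r$-child with $A$ in its type, if there is one. So polynomially many children per node suffice.

The algorithm enumerates the skeletons with $\T_m\models\Po$, the choice for each $D_i$ of a name or a leading role, and the annotations of the core. There are exponentially many combinations. For each combination and each $i$, it computes in rounds the annotations that occur at the root of a finite tree passing all tests. There are exponentially many annotations and tuples of children, so this takes exponential time. The algorithm accepts if the tests on the core succeed, including those for the childless elements of $\Nm$, and the annotation of every $e_i$ is obtained.

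The trees found have at most exponential height and one subtree per annotation. Without a bound, Lemma~\ref{lem:rank} gives an exponential $k$. So Lemma~\ref{lem:witness} yields a hypothesis with exponentially many distinct subconcepts.

A CI $\beta$ is necessary iff no hypothesis exists once $\beta$ is added to $\Ne$. A hypothesis $\Hy$ is minimal iff, for each $\beta\in\Hy$, no hypothesis with bound $\U=\Hy$ exists once $\beta$ is added to $\Ne$.

\subsection{Lower Bounds in Theorem~\ref{thm:exp}}

Language inclusion for nondeterministic finite tree automata is \Exp-hard~\cite{Seidl}. Take two such automata with disjoint state sets and languages $L_1,L_2$. Let $\Sigma$ consist of a name $S$, the alphabet symbols, and roles $r_j$ for the argument positions. For each transition $g(p_1,\dots,p_n)\to p$, let $\T$ contain $g\sqcap\bigsqcap_j\exists r_j.p_j\isa p$. For each final state $p$ of automaton $i$, add $p\isa\s{Acc}_i$. Put $\Po=\{S\isa\s{Acc}_1\}$ and $\Ne=\{S\isa\s{Acc}_2\}$. A tree $t=g(t_1,\dots,t_n)$ gives the concept $C_t=g\sqcap\bigsqcap_j\exists r_j.C_{t_j}$.

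If $t\in L_1\setminus L_2$, then $\{S\isa C_t\}$ is a hypothesis. The countermodel for $\Ne$ is $t$ itself, with $S$ at the root and the non-abducible names interpreted minimally. Conversely, let $\Hy$ be a hypothesis, and take a model of $\T\cup\Hy$ with $x\in S\setminus\s{Acc}_2$. Shrink the non-abducible names to the least sets satisfying $\T$. This is still a model, so $x\in\s{Acc}_1$. A finite derivation of this fact gives $t\in L_1$ such that $x$ satisfies $C_t$. Since $x\notin\s{Acc}_2$, we have $t\notin L_2$. This proves hardness of existence, and of the necessity of $S\isa\s{Acc}_2$ when $\Ne$ is empty.

For minimality, add $S\sqcap\s{Acc}_2\isa\bot$ to $\T$, let $\Ne=\emptyset$, and consider the hypothesis $\{S\isa\bot\}$. If $t\in L_1\setminus L_2$, then $\{S\isa C_t\}$ is strictly weaker. Conversely, a strictly weaker hypothesis leaves $S$ satisfiable, and the same argument yields $t\in L_1\setminus L_2$.\qed

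\subsection{Proof of Corollary~\ref{cor:cq}}

A consistent \ELHr\ knowledge base has a universal model consisting of the ABox with trees attached~\cite{LTW}. A match of $\varphi$ in it is described by $\mathcal A$ and a polynomial-size set $\Pi$ of statements $C(a)$ and $\exists x.C(x)$, one for each connected piece of the image within a tree. So $\varphi$ is entailed iff some such $\Pi$ is entailed for which $\mathcal A$, $\Pi$ and the role hierarchy entail $\varphi$. The latter is a homomorphism test that does not involve $\Hy$. We try all these sets $\Pi$.

Introduce the range names $R_r$. With fresh non-abducible symbols, add to $\T$:
\begin{itemize}
\item $X_a\isa A$ for $A(a)\in\mathcal A$, and $X_a\isa\exists r.X_b$ and $X_b\isa R_r$ for $r(a,b)\in\mathcal A$;
\item $X_*\isa\exists g.X_a$ for each individual $a$;
\item $C\isa Z_C$ and $\exists r.Z_C\isa Z_C$, for each $\exists x.C(x)\in\Pi$ and each role $r$, including $g$.
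\end{itemize}
Use the observations $X_a\isa C$ and $X_*\isa Z_C$ for the two kinds of statements, and put $\Ne=\{X_*\isa\bot\}$. Write $\T'$ for the new TBox.

Every model of $\T\cup\Hy\cup\mathcal A$ expands to a model of $\T'\cup\Hy$ with $X_a=\{a\}$ and $X_*\ne\emptyset$, in which $Z_C$ is empty if $C$ is. Conversely, suppose $X_*$ is satisfiable w.r.t.\ $\T'\cup\Hy$. Take the satisfiable concepts as elements, labelled by the names they imply. Put an $r$-edge from $C$ to $D$ if $C\isa\exists r.D$ and $D\isa R_r$ are entailed, reading $R_g$ as $\top$. Each element satisfies exactly its subsumers. The part reachable from $X_*$ is a model of $\T\cup\Hy\cup\mathcal A$ via $a\mapsto X_a$, and it satisfies a statement of $\Pi$ only if the corresponding observation is entailed. Hence $\Hy$ is a hypothesis iff $\T\cup\Hy\cup\mathcal A$ is consistent and entails $\Pi$, and Th.~\ref{thm:exp} applies.\qed

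\section{Undecidability with Role Chains}\label{app:chains}

We prove Th.~\ref{thm:chains}. A \emph{three-counter machine} has finitely many states and transitions $e=(q,\tau,\delta,q')$, where $\tau\in\{0,+\}^3$, $\delta\in\{-1,0,1\}^3$, and $\delta_c\ge0$ whenever $\tau_c=0$. The transition is \emph{enabled} in $(q,v)$, with $v\in\mathbb N^3$, if $v$ has the signs $\tau$. It then leads to $(q',v+\delta)$. Let $\mathcal R$ be the set of configurations reachable from $(q_0,\mathbf 0)$.

Finiteness of $\mathcal R$ is undecidable. Indeed, halting is undecidable for deterministic two-counter machines~\cite{Minsky}, and the third counter can count steps. We construct a problem that has a hypothesis iff $\mathcal R$ is finite.

\subsection{The Abduction Problem}

Let $q$ range over states, $e$ over transitions and $c$ over counters. The signature $\Sigma$ has the concept names $P_q,B_e,M_c$ and the roles $s,r_e,a_c,b_c,u_c$. The names $\Omega,\s{Pos}_c,\s{Err}_q$ and the roles $h_e$ are not abducible.

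Let $t_{c,n}$ be $a_c$ for even $n$ and $b_c$ for odd $n$. Define
\[\s{Lo}_c^n=\exists t_{c,n}\cdots t_{c,1}.\top,\qquad\s{Up}_c^n=\exists u_c^n.M_c,\qquad
\s{Conf}_v=\bigsqcap_c\big(\s{Lo}_c^{v_c+2}\sqcap\s{Up}_c^{v_c+3}\big).\]
Note that $\models\s{Lo}_c^{n+2}\isa\s{Lo}_c^n$. Each counter is stored twice: $\s{Lo}$ serves for positivity tests and $\s{Up}$ for zero tests. A word or path is \emph{$c$-alternating} if its roles alternate between $a_c$ and $b_c$. For $\Theta\subseteq\Sigma$, let $\s{AllBut}(\Theta)$ be the conjunction of all concept names in $\Sigma\setminus\Theta$ and of all $\exists t.\Omega$ for roles $t\in\Sigma\setminus\Theta$.

For all $c$ and $e=(q,\tau,\delta,q')$, the TBox $\T$ contains
\begin{align}
&\Omega\isa\s{AllBut}(\emptyset),\label{t:omega}\\
&\s{ran}(a_c)\isa\s{AllBut}(b_c)\sqcap\exists b_c.\top,\qquad\s{ran}(b_c)\isa\s{AllBut}(a_c),\label{t:lo}\\
&\s{ran}(u_c)\isa\s{AllBut}(u_c,M_c)\sqcap\exists u_c.\top,\qquad M_c\isa\exists u_c^2.(M_c\sqcap\exists u_c^2.\Omega),\label{t:up}\\
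&u_c^{3-\delta_c}\isa r_e,\qquad w\isa r_e\ \text{ for both $c$-alternating $w$ of length }2-\delta_c,\label{t:skip}\\
&h_e\,s\isa r_e,\label{t:copy}\\
&\s{Lo}_c^3\isa\s{Pos}_c,\qquad\s{Lo}_c^4\isa\s{Pos}_c,\qquad B_e\sqcap\s{Test}_\tau\isa\s{Err}_q,\label{t:test}
\end{align}
where $\s{Test}_\tau=\bigsqcap_{\tau_c=+}\s{Pos}_c\sqcap\bigsqcap_{\tau_c=0}\s{Up}_c^3$. This TBox is one-layered. Finally,
\begin{align*}
\Po&=\{P_{q_0}\isa\exists s.\s{Conf}_{\mathbf 0}\}\cup\{\exists h_e.P_{q'}\isa B_e\mid e=(q,\tau,\delta,q')\},\\
\Ne&=\{P_q\isa\exists s.\s{Err}_q\mid q\text{ a state}\}.
\end{align*}

\subsection{From Hypotheses to Finiteness}

\begin{lemma}\label{lem:dual}
In every model of $\T$, for all $c$ and $n\ge0$:
\begin{enumerate}
\item an element of $\s{Lo}_c^n$ with an incoming $t_{c,n+1}$-edge simulates every element outside $\s{Lo}_c^{n+2}$;
\item an element of $\s{Up}_c^n$ with an incoming $u_c$-edge simulates every element outside $\s{Up}_c^{n+3}$;
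\item every element after the first on an infinite $c$-alternating path simulates every element.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{t:omega}, the elements of $\Omega$ simulate everything. Call the simulating element $y$ and the simulated one $z$.

(1) By \eqref{t:lo}, $y$ satisfies $\s{AllBut}(t_{c,n})$, so only the $t_{c,n}$-successors of $z$ matter. If $n=0$, there are none, since an $a_c$-successor would put $z$ in $\s{Lo}_c^2$ by \eqref{t:lo}. If $n>0$, they lie outside $\s{Lo}_c^{n+1}$. By induction, a $t_{c,n}$-successor of $y$ in $\s{Lo}_c^{n-1}$ simulates them.

(2) Let $G=\{0,2,4,5,6,\dots\}$. By \eqref{t:omega} and \eqref{t:up}, every element of $M_c$ starts an infinite $u_c$-path with $M_c$ at all positions in $G$. So $y$ starts a $u_c$-path $y_0,y_1,\dots$ with $y_p\in M_c$ for $p\in n+G$, and all $y_p$ satisfy $\s{AllBut}(u_c,M_c)$.

Suppose that $z$ reaches $M_c$ by $p$ steps along $u_c$. Since $z\notin\s{Up}_c^{n+3}$, we have $n+3-p\notin G$. So $n+3-p$ is $3$, $1$ or negative, which means that $p\in n+G$. Now relate every element reached from $z$ by $p$ steps along $u_c$ to $y_p$, and relate all elements to those of $\Omega$. This is a simulation.

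(3) Each such element satisfies $\s{AllBut}(t)$, where $t$ is the next role on the path. Relate all elements to these path elements and to those of $\Omega$.\qed
\end{proof}

\begin{lemma}\label{lem:trigger}
Let $\Hy$ be a hypothesis and $e=(q,\tau,\delta,q')$. In a model of $\T\cup\Hy$, let $p\in P_{q'}$, and suppose that every $s$-successor of $p$ is simulated by some $r_e$-successor of $x$. Then $x\in B_e$.
\end{lemma}
\begin{proof}
Add an element $x'$ with the names and outgoing edges of $x$, an $h_e$-edge to $p$, and $r_e$-edges to all $s$-successors of $p$. No edge enters $x'$, so the old elements satisfy the same concepts as before. By assumption, $x$ and $x'$ simulate each other, so $\Hy$ holds at $x'$.

The CIs of $\T$ hold at $x'$ because their left-hand sides mention neither $h_e$ nor $r_e$. These two roles have no range restrictions. The only new instances of role inclusions are those inherited from $x$ and those of \eqref{t:copy}, and all are satisfied. We thus have a model of $\T\cup\Hy$ in which $x'$ satisfies $\exists h_e.P_{q'}$. Hence $x'\in B_e$, and so $x\in B_e$.\qed
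\end{proof}

Let $\Hy$ be a hypothesis. By disjoint unions, $\T\cup\Hy$ has a model with an element $p_q\in P_q$ outside $\exists s.\s{Err}_q$ for every $q$. We claim that, for each $(q,v)\in\mathcal R$, some $s$-successor of $p_q$ satisfies $\s{Conf}_v$. For the initial configuration this follows from the first observation.

Let $x$ be such a successor for $(q,v)$, and let $e=(q,\tau,\delta,q')$ be enabled. If $v_c>0$, then $x$ satisfies $\s{Lo}_c^3$ or $\s{Lo}_c^4$. If $v_c=0$, it satisfies $\s{Up}_c^3$. So $x$ satisfies $\s{Test}_\tau$, and since $x\notin\s{Err}_q$, we get
\begin{equation}x\notin B_e.\label{eq:notB}\end{equation}
By Lemma~\ref{lem:trigger}, $p_{q'}$ has an $s$-successor $z$ that no $r_e$-successor of $x$ simulates.

Fix $c$ and put $n=v_c+\delta_c\ge0$. Follow the first $2-\delta_c$ edges of a path witnessing $x\in\s{Lo}_c^{v_c+2}$. This leads to an element of $\s{Lo}_c^n$ with an incoming $t_{c,n+1}$-edge. Likewise, follow the first $3-\delta_c$ edges of a path witnessing $x\in\s{Up}_c^{v_c+3}$. This leads to an element of $\s{Up}_c^n$ with an incoming $u_c$-edge. By \eqref{t:skip}, both are $r_e$-successors of $x$, so neither simulates $z$. By Lemma~\ref{lem:dual}, $z$ satisfies $\s{Lo}_c^{n+2}\sqcap\s{Up}_c^{n+3}$. Thus $z$ satisfies $\s{Conf}_{v+\delta}$, which proves the claim.

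Now consider any model of $\T\cup\Hy$ in which all $P_q$ are non-empty. An element that starts an infinite $c$-alternating path has, for each $e$, an $r_e$-successor that simulates everything, by \eqref{t:skip} and Lemma~\ref{lem:dual}(3). By Lemma~\ref{lem:trigger}, it belongs to every $B_e$. By first-order compactness, there is $\ell$ such that the same holds for every element starting a $c$-alternating path of length $\ell$. With \eqref{eq:notB}, every $(q,v)\in\mathcal R$ that enables a transition has $v_c+2<\ell$ for all $c$. Hence $\mathcal R$ is finite.

\subsection{From Finiteness to a Hypothesis}

Let $\mathcal R$ be finite. Let $\Hy$ consist of
\begin{align}
P_q&\isa\exists s.\s{Conf}_v&&\text{for }(q,v)\in\mathcal R,\label{h:list}\\
\textstyle\bigsqcap_{(q',v)\in\mathcal R}\exists r_e.\s{Conf}_v&\isa B_e&&\text{for }e=(q,\tau,\delta,q').\label{h:trigger}
\end{align}
By \eqref{t:copy}, $\T\cup\Hy\models\Po$. To refute $\Ne$, we use the following elements.
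\begin{itemize}
\item The element $\omega$ has all concept names, and a loop for every role.
\item For $n\ge0$, $l_{c,n}$ has all concept names of $\Sigma$, and edges to $\omega$ for all roles of $\Sigma$ except $t_{c,n}$. For $n>0$ it has a $t_{c,n}$-edge to $l_{c,n-1}$.
\item For $n\ge-3$, $m_{c,n}$ has all concept names of $\Sigma$ other than $M_c$, and it has $M_c$ iff $n\in\{0,-2\}$. It has edges to $\omega$ for all roles of $\Sigma$ except $u_c$, and a $u_c$-edge to $m_{c,n-1}$, where $m_{c,-4}=\omega$.
\item For $v\in\mathbb N^3$, $x_v$ has, for each $c$, a $t_{c,v_c+2}$-edge to $l_{c,v_c+1}$ and a $u_c$-edge to $m_{c,v_c+2}$.
\item The element $p_q$ has the name $P_q$, and $s$-edges to the $x_v$ with $(q,v)\in\mathcal R$.
\end{itemize}
Add the $r_e$-edges required by \eqref{t:skip}, then the names $B_e$ required by \eqref{h:trigger}, and then the names required by \eqref{t:test}.

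Axioms \eqref{t:omega} and \eqref{t:copy} concern only $\omega$. The targets of $t_{c,n+1}$-edges are $\omega$ and the $l_{c,n'}$ with $n'\equiv n\pmod 2$, and the targets of $u_c$-edges are $\omega$ and the $m_{c,n}$. So the range restrictions hold. The CI for $M_c$ holds at $m_{c,0}$ and $m_{c,-2}$ along their chain, and at all other elements of $M_c$ through $\omega$. The CIs \eqref{h:list} hold at $p_q$ because $x_v$ satisfies $\s{Conf}_v$, and at all other elements of $P_q$ through $\omega$. So we have a model of $\T\cup\Hy$.

The only maximal $c$-alternating path leaving $x_v$ runs through $l_{c,v_c+1},\dots,l_{c,0}$, and the only $u_c$-path runs through the $m_{c,n}$. Hence $x_v$ satisfies $\s{Test}_\tau$ iff $v$ has the signs $\tau$.

Let $(q,v)\in\mathcal R$, let $e=(q,\tau,\delta,q')$ be enabled, and put $v'=v+\delta$. The $r_e$-successors of $x_v$ are exactly the elements $l_{c,v'_c}$ and $m_{c,v'_c}$. The former lies outside $\s{Lo}_c^{v'_c+2}$, since $l_{c,0}$ has no $a_c$-edge. The latter lies outside $\s{Up}_c^{v'_c+3}$, since $m_{c,-3}\notin M_c$. So $x_v$ does not satisfy $\exists r_e.\s{Conf}_{v'}$. As $(q',v')\in\mathcal R$, the name $B_e$ was not added to $x_v$. Therefore $x_v\notin\s{Err}_q$, and $p_q$ refutes $P_q\isa\exists s.\s{Err}_q$.\qed

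\section{Undecidability with Inverse Roles}\label{app:inverse}

We prove Th.~\ref{thm:inverse}. Take a deterministic Turing machine that starts in cell~$1$ of a blank one-way infinite tape, never moves left of this cell, and repeats its configuration once it has halted. It is undecidable whether it visits only finitely many cells, since a machine can be made to count its steps on the tape.

Let $\Lambda$ consist of the tape symbols, the \emph{head symbols} (pairs of a state and a tape symbol), and a separator $\#$. Let $\square$ be the blank and $\iota$ the initial head symbol. For $b\ne\#$, let $\s{next}(a,b,c)\neq\#$ be the next content of a cell with content $b$ and neighbours $a$ and $c$, where $\#$ counts as a neighbour without the head. Let $\Lambda'=\Lambda\cup\{\circ\}$ and $\Sigma=\{r\}\cup\{P_a,Q_a\mid a\in\Lambda'\}$.

For $a,b\in\Lambda'$, the TBox $\T$ contains
\begin{gather*}
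X\isa\exists r.X,\qquad X\sqcap Q_a\isa F_a,\qquad\exists r.F_a\isa F_a,\\
Q_a\sqcap\exists r.F_b\isa\s{Two},\qquad\exists r.\s{Two}\isa\s{Two}.
\end{gather*}
It writes the first configuration by
\begin{gather*}
S\isa Y\sqcap P_\circ\sqcap P_\#,\qquad Y\isa X\sqcap\exists r.Y,\qquad\exists r^-.S\isa P_\iota\sqcap Z,\\
\exists r^-.Z\isa Z,\qquad\exists r^-.Z\sqcap\exists r.F_\circ\isa P_\square.
\end{gather*}
For $a,b,c\in\Lambda$ with $b\ne\#$, it performs steps by
\[Y\sqcap Q_\#\isa P_\#,\qquad Y\sqcap\exists r^-.Q_a\sqcap Q_b\sqcap\exists r.Q_c\isa P_{\s{next}(a,b,c)}.\]
For head symbols $a$, it detects a tape that is too short by
\begin{gather*}
P_a\sqcap\exists r.P_\#\isa\s{Over},\qquad\exists r.\s{Over}\isa\s{Over},\\
S\sqcap Q_\circ\isa\s{Over},\qquad S\sqcap\exists r.Q_\circ\isa\s{Over}.
\end{gather*}
Finally,
\[\Po=\{X\sqcap P_a\isa F_a\mid a\in\Lambda'\},\qquad
\Ne=\Big\{X\sqcap\bigsqcap_{a\in\Lambda'}P_a\isa\s{Two},\ \ S\isa\s{Over}\Big\}.\]

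For $n\ge2$, define a word $\gamma_0\gamma_1\cdots$ that starts with $\#\iota\square^{n-2}$. Put $\gamma_{p+n}=\#$ if $\gamma_p=\#$, and $\gamma_{p+n}=\s{next}(\gamma_{p-1},\gamma_p,\gamma_{p+1})$ otherwise. Its blocks of length $n$ list the successive configurations, up to and including the first one with the head in cell $n-1$. So the machine never reaches that cell iff no head symbol in the word is followed by $\#$.

\paragraph{From a hypothesis to a space bound.}
Let $\Hy$ be a hypothesis. We claim that each $a\in\Lambda'$ has a number $n_a$ such that, in every model of $\Hy$, every infinite $r$-path $x_0,x_1,\dots$ with $x_0\in P_a$ has $x_{n_a}\in Q_a$. Otherwise, take a counterexample for each number and form their direct product. This is a model of $\Hy$ with an infinite path that starts in $P_a$ and avoids $Q_a$. Interpret $X$ as this path, $S,Y,Z,F_a$ as empty, and all other non-abducible names as the whole domain. The result is a model of $\T\cup\Hy$ that violates $X\sqcap P_a\isa F_a$, a contradiction.

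Take a counterexample $x_0$ to the first CI in $\Ne$, and an infinite path from it within $X$. If $n_a<n_b$, then $x_{n_a}$ satisfies $Q_a\sqcap\exists r.F_b$, and $x_0$ satisfies $\s{Two}$. So all $n_a$ equal one number $n$.

Now take $x_0\in S\setminus\s{Over}$, and an infinite path from it within $Y$. Then $x_n\in Q_\circ$, so $n\ge2$ and $x_0,\dots,x_n\in F_\circ$. This gives $x_p\in P_{\gamma_p}$ for $p<n$. Since $x_p\in P_a$ implies $x_{p+n}\in Q_a$, the step axioms extend this to all $p$ by induction. As $x_0\notin\s{Over}$, no head symbol is followed by $\#$. Hence the machine visits only finitely many cells.

\paragraph{From a space bound to a hypothesis.}
Choose $n\ge3$ such that cell $n-1$ is never reached, and let $\Hy=\{\exists(r^-)^n.P_a\isa Q_a\mid a\in\Lambda'\}$. Then $\T\cup\Hy\models\Po$. Both countermodels have domain $\mathbb N$, with $r$ the successor relation, $X=\mathbb N$, and $Q_a=P_a+n$.

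For the first CI in $\Ne$, put $P_a=\{0\}$ and $F_a=\{0,\dots,n\}$ for all $a$, and let $S=Y=Z=\s{Two}=\emptyset$ and $\s{Over}=\mathbb N$.

For the second, put $S=P_\circ=\{0\}$, $Z=\mathbb N\setminus\{0\}$ and $F_\circ=\{0,\dots,n\}$. For $a\in\Lambda$, put $P_a=\{p\mid\gamma_p=a\}$ and $F_a=\mathbb N$. Let $Y=\s{Two}=\mathbb N$ and $\s{Over}=\emptyset$. The axioms for the first configuration and for steps hold by the definition of $\gamma$, and those for $\s{Over}$ hold by the choice of $n$.

Both are models of $\T\cup\Hy$ in which $0$ violates the respective CI.\qed

\end{document}
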